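\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand\NN{\mathbb{N}}
\newcommand\QQ{\mathbb{Q}}
\newcommand\RR{\mathbb{R}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\cF{\mathcal{F}}
\newcommand\cM{\mathcal{M}}
\newcommand\cO{\mathcal{O}}
\DeclareMathOperator{\supp}{supp}
\newcommand{\fiber}[2]{\mathcal{F}_{#1,#2}}
\newcommand{\relaxfiber}[2]{\mathcal{R}_{#1,#2}}
\newcommand{\fibergraph}[3]{\fiber{#1}{#2}(#3)}

\begin{document}

\title{A short proof of slow mixing for fixed Markov bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 05C81, Secondary: 62R01}
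\keywords{Fiber graphs, Markov bases, spectral gap, slow mixing}

\begin{abstract}
Windisch proved that the fiber graphs of a fixed matrix and a fixed
Markov basis do not form an expander along a dominated sequence
$(b_i)$ of right-hand sides, and that they do not mix rapidly if, in
addition, the fibers grow at most polynomially in $i$. We give a
half-page proof: a spectral gap confines half of a fiber to a small
cube, and a small cube contains few lattice points. The growth
hypothesis turns out to be unnecessary. Along dominated sequences,
the method also improves the upper bound on the spectral gap from
$\cO(1/i)$ to $\cO(1/i^2)$, which is best possible in general.
\end{abstract}

\maketitle

\section{Introduction}

Many sampling problems in statistics ask for a random element of a
\emph{fiber} $\fiber{A}{b}:=\{x\in\NN^d: Ax=b\}$, where
$A\in\ZZ^{m\times d}$ satisfies $\ker_\ZZ(A)\cap\NN^d=\{0\}$. The
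method of Diaconis and Sturmfels~\cite{DS} is to walk on the fiber
with steps from a \emph{Markov basis}, a finite set
$\cM\subset\ker_\ZZ(A)$ that connects all fibers of $A$ at once.
Windisch~\cite[Theorem~1.1]{W} showed that using the same moves on all
fibers has a price. Along a \emph{dominated} sequence
$(b_i)_{i\in\NN}$, which generalizes the dilation of a polytope
(Definition~\ref{d:Dominated}), the resulting graphs
$\fibergraph{A}{b_i}{\cM}$ do not form an expander. If the sequence
also has a \emph{meaningful parametrization}, that is, if
$|\fiber{A}{b_i}|$ is bounded by a polynomial in $i$, then they do not
mix rapidly either.

The purpose of this paper is to give a short and self-contained proof
of that theorem, in the following stronger form.

\begin{thm}\label{t:Main}
Let $\cM$ be a Markov basis for $A\in\ZZ^{m\times d}$. If
$(b_i)_{i\in\NN}$ is a dominated sequence in $\NN A$, or more
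generally any sequence in $\NN A$ for which $|\fiber{A}{b_i}|$ is
unbounded, then $(\fibergraph{A}{b_i}{\cM})_{i\in\NN}$ is neither an
expander nor rapidly mixing.
\end{thm}

The proof in~\cite{W} translates a small fiber into a large one,
estimates the boundary of the translate with Ehrhart theory and a
theorem on parametric polytopes, and applies Cheeger's inequality. For
dilates of a polytope, Engstr\"om~\cite[Section~1.2]{E} outlined a
related argument with a hyperplane cut. The simplest earlier proof
known to us is due to Stanley and Windisch~\cite[Remark~3.10]{SW} and
treats rays $b_i=i\cdot b$. It passes from the diameter to the
edge-expansion and from there to the eigenvalue, and it needs an upper
bound on the growth of the fibers.

Our proof has none of these intermediate steps
(Remark~\ref{r:Comparison}). We evaluate the quadratic form of the
walk on the coordinate functions and read off that half of the fiber
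lies near its barycenter. The whole argument is in
Section~\ref{s:Proof}. With a little more work, which is not needed
for Theorem~\ref{t:Main}, we show that along a dominated sequence the
spectral gap is $\cO(1/i^2)$ and the edge-expansion is $\cO(1/i)$
(Theorem~\ref{t:Rates}). The proof in~\cite{W} gives $\cO(1/i)$ for
both, along an arithmetic progression of indices.

The averaging idea is borrowed from metric geometry. Linial, London,
and Rabinovich~\cite{LLR} and Matou\v{s}ek~\cite{M} compared edge
lengths with average distances to bound the distortion of expanders,
and Proposition~\ref{p:Gap} is a quantitative form of Gromov's
observation~\cite{G} that expanders do not embed coarsely into Hilbert
space (see~\cite[Proposition~7.2.5]{Wil}). Bounds of the same order as
in Propositions~\ref{p:Gap} and~\ref{p:Expansion} are known for
meshes~\cite{ST} and for subgraphs of groups of polynomial
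growth~\cite{BST}, \cite[Theorem~7]{HMT}. We use none of these
results. Our contribution is to show that the averaging idea alone
yields Windisch's theorem and the rates above.

\subsection*{Conventions and Notation}
We write $\NN=\{0,1,2,\dots\}$ and $[d]=\{1,\dots,d\}$. The Euclidean
norm is $\|\cdot\|$, and $\supp(x)$ is the set of indices $j$ with
$x_j\neq0$. We put $\NN A:=\{Ax: x\in\NN^d\}$. The condition
$\ker_\ZZ(A)\cap\NN^d=\{0\}$ is in force throughout, so all fibers are
finite. Sets of nodes $\cF\subset\ZZ^d$ and sets of moves
$\cM\subset\ZZ^d$ are always finite and non-empty, and
$\pm\cM:=\cM\cup(-\cM)$.

\section{Walks on fiber graphs}

This section only recalls the definitions from~\cite{W}.

\begin{defn}
The \emph{fiber graph} $\cF(\cM)$ has node set $\cF$, an edge between
$x$ and $y$ whenever $x-y\in\pm\cM$, and one loop at $x$ for each
$g\in\pm\cM$ with $x+g\notin\cF$. A set $\cM\subset\ker_\ZZ(A)$ is a
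\emph{Markov basis} for $A$ if $\fibergraph{A}{b}{\cM}$ is connected
for every $b\in\NN A$.
\end{defn}

At a node $x$, the \emph{simple walk} on $\cF(\cM)$ draws $g\in\pm\cM$
uniformly. It moves to $x+g$ if this point lies in $\cF$ and stays at
$x$ otherwise. Its transition matrix $S$ is symmetric, with rows and
columns summing to $1$. Its \emph{second largest eigenvalue modulus}
$\lambda\in[0,1]$ is therefore the operator norm of $S$ on the
orthogonal complement of the constant vectors (so $\lambda=0$ if
$|\cF|=1$). In particular,
\begin{equation}\label{e:Rayleigh}
f^TSf\le\lambda\cdot f^Tf
\qquad\text{for all $f\in\RR^\cF$ with }\sum_{x\in\cF}f(x)=0.
\end{equation}
We call $1-\lambda$ the \emph{spectral gap} of $\cF(\cM)$.

\begin{defn}
A sequence of fiber graphs with $N_i$ nodes and spectral gaps
$1-\lambda_i$ is \emph{rapidly mixing} if some polynomial
$p\in\QQ_{\ge0}[t]$ satisfies $1-\lambda_i\ge1/p(\log N_i)$ for all
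$i$. It is an \emph{expander} if $p$ can be taken to be a positive
constant.
\end{defn}

\begin{defn}\label{d:Dominated}
Let $\relaxfiber{A}{b}:=\{x\in\QQ_{\ge0}^d: Ax=b\}$. A sequence
$(b_i)_{i\in\NN}$ is \emph{dominated} if it can be written as
$b_i=i\cdot b+Aw_i$ with $b=Au$ and $u,w_i\in\NN^d$, where
$\dim(\relaxfiber{A}{b})>0$ and $\supp(w_i)\subseteq\supp(u)$ for all
$i\in\NN$.
\end{defn}

\section{Mixing with a fixed set of moves}\label{s:Proof}

We first show that a walk with short steps on many lattice points has
a small spectral gap. Theorem~\ref{t:Main} needs only the case $r=d$,
in which there is no assumption on $\cF$.

\begin{prop}\label{p:Gap}
Let $\cF,\cM\subset\ZZ^d$ and let $L\ge1$ satisfy $\|g\|\le L$ for all
$g\in\cM$. Suppose that the points of $\cF$ are determined by $r\ge1$
fixed coordinates. Then the spectral gap of $\cF(\cM)$ satisfies
\begin{equation*}
1-\lambda\le 36L^2\cdot|\cF|^{-2/r}.
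\end{equation*}
\end{prop}

\begin{proof}
We may assume $\lambda<1$. Put $R:=L/\sqrt{1-\lambda}\ge1$ and let
$c:=\frac{1}{|\cF|}\sum_{x\in\cF}x$. Every step has length at most
$L$, and \eqref{e:Rayleigh} applies to each coordinate of
$x\mapsto x-c$. Hence
\begin{align*}
L^2|\cF|\ge\sum_{x,y\in\cF}S_{xy}\|x-y\|^2
&=2\sum_{x\in\cF}\|x-c\|^2-2\sum_{x,y\in\cF}S_{xy}\langle x-c,y-c\rangle\\
&\ge2(1-\lambda)\sum_{x\in\cF}\|x-c\|^2.
\end{align*}
So the average of $\|x-c\|^2$ is at most $R^2/2$, and at least half of
the points of $\cF$ satisfy $\|x-c\|\le R$. On these points, each
coordinate takes at most $2R+1\le3R$ integer values. Thus
$|\cF|\le2(3R)^r\le(6R)^r$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:Main}]
Put $N_i:=|\fiber{A}{b_i}|$. If the graphs mix rapidly, and in
particular if they form an expander, then Proposition~\ref{p:Gap}
gives
\begin{equation*}
N_i^{2/d}\le36L^2\cdot p(\log N_i)\qquad\text{for all }i\in\NN,
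\end{equation*}
with a fixed constant $L$ and a fixed polynomial $p$. This is
impossible if $N_i$ is unbounded.

It remains to see that $N_i$ is unbounded when $b_i=i\cdot b+Aw_i$ is
dominated. Multiplying two distinct points of $\relaxfiber{A}{b}$ by a
common denominator $k$ gives distinct $v,v'\in\fiber{A}{kb}$. For
every $n\in\NN$, the fiber $\fiber{A}{b_{kn}}$ then contains the $n+1$
points $w_{kn}+sv+(n-s)v'$ with $s=0,\dots,n$.
\end{proof}

\begin{remark}\label{r:Comparison}
The proof for rays in~\cite{SW} has four ingredients: a linear lower
bound on the diameter, a quoted inequality between diameter and
edge-expansion, a polynomial upper bound on $N_i$, and Cheeger's
inequality. The standard proof of the required half of Cheeger's
inequality is itself an application of~\eqref{e:Rayleigh}, to the
centered indicator function of a cut. Applying \eqref{e:Rayleigh} to
the coordinates instead leaves only the count of lattice points in a
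cube to be done.

The estimate in~\cite{SW} bounds the edge-expansion by a multiple of
$N_i^{C/i}-1$ for a constant $C$. For a dominated sequence this need
not tend to zero, as $A=(1,1)$ and $b_i=2^i$ show. To reach the full
theorem on that route takes a further step, such as bounding $N_i$ in
terms of the diameter. As noted in~\cite{SW}, the estimate also does
not recover the rate $\cO(1/i)$ of~\cite{W}.
\end{remark}

\section{Sharpening the rates}

We now show that the shorter proof loses none of the rates obtained
in~\cite{W}. For a set $U$ of nodes of $\cF(\cM)$, let $E(U)$ be the
set of edges joining $U$ to $\cF\setminus U$. For $|\cF|\ge2$, the
\emph{edge-expansion} of $\cF(\cM)$ is the minimum of $|E(U)|/|U|$
over all $U$ with $0<2|U|\le|\cF|$. It is bounded by the
$\ell_1$-version of the argument above, with a median in place of the
barycenter.

\begin{prop}\label{p:Expansion}
Let $\cF$, $\cM$, and $r$ be as in Proposition~\ref{p:Gap}, with
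$|\cF|\ge2$, and put $K:=\sum_{g\in\pm\cM}\|g\|_1$. Then the
edge-expansion $h$ of $\cF(\cM)$ satisfies $h\le6K\cdot|\cF|^{-1/r}$.
\end{prop}

\begin{proof}
We may assume $h>0$. Taking a single node for $U$ shows that
$R:=K/h\ge1$. Choose $c\in\ZZ^d$ so that each $c_j$ is a median of the
$j$-th coordinate on $\cF$. Then every set in the family
\begin{equation*}
\{x\in\cF:\sigma(x_j-c_j)\ge t\},
\qquad j\in[d],\quad\sigma\in\{1,-1\},\quad t=1,2,\dots
\end{equation*}
has at most $|\cF|/2$ elements. A node $x$ lies in exactly $\|x-c\|_1$
members of this indexed family, and two nodes $x,y$ are separated by
exactly $\|x-y\|_1$ members. Summing $h|U|\le|E(U)|$ over the family
gives
\begin{equation*}
h\sum_{x\in\cF}\|x-c\|_1\le\sum_{\text{edges }\{x,y\}}\|x-y\|_1
\le\frac{K|\cF|}{2}.
\end{equation*}
So at least half of the nodes satisfy $\|x-c\|_1\le R$, and
$|\cF|\le2(2R+1)^r\le(6R)^r$.
\end{proof}

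To turn these bounds into rates in $i$, we need the dimension of the
fibers and a lower bound on their size. This is the only place where
the condition on supports in Definition~\ref{d:Dominated} is used.

\begin{lemma}\label{l:Size}
Let $b_i=i\cdot b+Aw_i$ be as in Definition~\ref{d:Dominated} and let
$r:=\dim(\relaxfiber{A}{b})$. The points of each $\fiber{A}{b_i}$ are
determined by $r$ fixed coordinates, and there is an integer $k\ge1$
such that $|\fiber{A}{b_i}|\ge(i/(kr))^r$ for all $i\in\NN$.
\end{lemma}

\begin{proof}
Let $W\subseteq\QQ^d$ be the linear span of $\relaxfiber{A}{b}-u$. It
has dimension $r$, so the projection onto some $r$ coordinates is
injective on $W$, and hence on every translate of $W$. For
$x\in\fiber{A}{b_i}$, the vector $z:=x-w_i-iu$ satisfies $Az=0$ and is
non-negative outside $\supp(u)$. Thus
$u+\epsilon z\in\relaxfiber{A}{b}$ for small rational $\epsilon>0$,
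and so $z\in W$. This shows $\fiber{A}{b_i}\subseteq w_i+iu+W$ and
proves the first claim.

Clearing denominators gives an integer $k\ge1$ and affinely
independent points $v_0,\dots,v_r\in\fiber{A}{kb}$. With
$n:=\lfloor i/(kr)\rfloor$, the points
\begin{equation*}
w_i+(i-krn)u+\sum_{j=1}^r\bigl(s_jv_j+(n-s_j)v_0\bigr),
\qquad s_1,\dots,s_r\in\{0,\dots,n\},
\end{equation*}
are distinct and lie in $\fiber{A}{b_i}$. Their number is
$(n+1)^r\ge(i/(kr))^r$.
\end{proof}

\begin{thm}\label{t:Rates}
Let $\cM$ be a Markov basis for $A$ and let $(b_i)_{i\in\NN}$ be
dominated. There is a constant $C$ such that, for every $i\ge1$ with
$|\fiber{A}{b_i}|\ge2$, the spectral gap $1-\lambda_i$ and the
edge-expansion $h_i$ of $\fibergraph{A}{b_i}{\cM}$ satisfy
\begin{equation*}
1-\lambda_i\le\frac{C}{i^2}\qquad\text{and}\qquad h_i\le\frac{C}{i}.
\end{equation*}
\end{thm}

\begin{proof}
By Lemma~\ref{l:Size}, Propositions~\ref{p:Gap} and~\ref{p:Expansion}
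give $1-\lambda_i\le(6Lkr/i)^2$ and $h_i\le6Kkr/i$.
\end{proof}

\begin{example}
Neither exponent can be improved in general. For $A=(1,1)$,
$\cM=\{(1,-1)^T\}$, and $b_i=i\ge1$, the fiber graph is a path on
$i+1$ nodes with a loop at each end. The eigenvalues of its simple
walk are $\cos(\pi j/(i+1))$ for $j=0,\dots,i$. Hence
$1-\lambda_i\sim\pi^2/(2i^2)$, while
$h_i=1/\lfloor(i+1)/2\rfloor\sim2/i$.
\end{example}

\begin{remark}
In the bound $1-\lambda_i\le(6Lkr/i)^2$, the constants $k$ and $r$ do
not depend on the moves. So if the Markov basis is allowed to vary
with $i$, an expander along a dominated sequence requires moves of
length $\Omega(i)$, however many moves are used. The expanders
of~\cite[Corollary~4.3]{W} use sums of $\cO(i)$ moves from a fixed
Markov basis. For dominated sequences to which that construction
applies, its longest moves therefore have the smallest possible order
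of length.
\end{remark}

\end{document}
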